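# Out-Remembering the Consumer: The Limits of Estimating Steerability without the Markov Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Hardt and Mendler-Dünner showed that consumption shocks identify the causal effect of a deterministic platform's actions, provided consumption is Markovian. We determine how far this proviso can be relaxed. We let consumption depend nonparametrically on its entire past, with the influence of lag $j$ decaying like $\beta^j$. Overlap can then fail completely. Nevertheless, the steerability of consumption is identifiable if and only if $\beta<\rho$, where $\rho$ is a variant of the joint spectral radius of the platform's update rule. For nonlinear platforms this condition is undecidable. When $\beta<\rho\le1$, we find the minimax error from $n$ rollouts of length $K$, including the constant in the exponent. Accuracy $\varepsilon$ requires rollouts of length $\Theta(\log(1/\varepsilon))$, and $\exp(\Theta(\log^2(1/\varepsilon)))$ of them.

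## 1 Introduction

Does a user keep watching a genre because it is recommended, or because it has become a habit? Can an auditor tell the two apart when both are functions of the same viewing history? How much data would that take?

Cheng, Hardt and Mendler-Dünner (2023, 2024) call the effect of platform actions on consumption the *steerability of consumption*. They prove that two consumption shocks identify it, even when the platform never randomizes. Their argument rests on a Markov assumption. Earlier consumption affects the current recommendation, but has no direct effect on the next consumption. It is therefore enough to adjust for the latest state, and earlier shocks supply overlap.

Habits break this argument. If all past consumption has a direct effect, the whole history is a confounder, and the action is a deterministic function of that confounder. We show that identification can survive, and that what decides the matter is which party forgets more slowly.

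**Contributions.** We assign each platform a *memory radius* $\rho$ and compare it with the rate $\beta$ at which habits fade.

1. Steerability is identifiable if and only if $\rho>\beta$ (Theorem 1). This is an eigenvalue condition for linear platforms, and it is undecidable in general (Corollary 1).
2. For $\beta<\rho\le1$, rollouts of length $K$ determine steerability to within $(\beta/\rho)^{K+o(K)}$ and no better (Theorem 2).
3. In the same range, the minimax error from $n$ rollouts with $d$-dimensional consumption is
$$
\left(\frac{\beta}{\rho}\right)^{(1+o(1))\min\{K,K_n\}},\qquad K_n:=2\sqrt{\frac{\log n}{d\log(1/\beta)}}
$$
(Theorem 3). The lower bound holds for an auditor who knows the platform's algorithm. The estimator that attains it does not use this knowledge.

### 1.1 Background

The closest work is that of Cheng et al., whose theorem numbers we quote from the 2023 version. Their results concern Markovian consumers, and they analyze longer rollouts in the linear model only. Our consumers have fading memory in the spirit of Boyd and Chua (1985), as in economic models of habit formation (Pollak, 1970).

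It is known that a mismatch between the treatment rule and the outcome model can replace randomization. A finite-order linear plant is identifiable in closed loop if the controller has sufficiently high order (Gustavsson, Ljung and Söderström, 1977). Mendler-Dünner, Ding and Wang (2022) use such mismatches to identify the effects of predictions, and Paciorek (2010) studies differences of scale under spatial confounding. Theorem 1 is an exact criterion of this kind for nonlinear systems of infinite order. Identification by chaining comparisons also appears in D'Haultfœuille and Février (2015).

The memory radius adapts the joint spectral radius of Rota and Strang (1960). Our undecidability proof adapts a reduction of Blondel and Tsitsiklis (2000).

Our sample-size lower bound perturbs the design and the regression function with the same random signs, an idea found in Robins et al. (2009). Zeng et al. (2024) show that a homogeneous effect can be estimated with up to about $n^2$ discrete strata. The same birthday phenomenon gives the factor $2$ in $K_n$. Those results assume overlap and a single treatment step. Here overlap fails, and each outcome is also the next step's confounder. Subpolynomial rates are familiar in regression on infinite-dimensional covariates (Mas, 2012), whereas our target is a function of the finite-dimensional action alone.

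## 2 Model

Let $x_t\in\mathbb R^d$ be consumption, $u_t\in\mathbb R^p$ the platform action, and $X_t=(x_t,x_{t-1},\dots)$ the consumption history. For $t\ge0$,
$$
x_{t+1}=f(X_t)+g(u_t)+\xi_{t+1},\qquad u_{t+1}=h(x_{t+1})+r(u_t). \tag{1}
$$
These are the equations of Cheng et al. when $f$ depends only on $x_t$. We call $(h,r)$ the *platform*. A *consumer* consists of $f$, a continuous function $g$, and the laws of the shocks and of the initial condition $(X_0,u_0)$. We write $|\cdot|$ for the Euclidean norm and $X^{(j)}$ for the entry of $X$ at lag $j$.

**Assumption 1 (Consumption shocks).** Each $\xi_t$ is integrable. Given the entire past, it has mean zero and an everywhere positive density.

Independent centered shocks with positive densities qualify. Cheng et al. also allow mean independence in place of independence, in their Appendix A.

**Assumption 2 (Habits fade at rate $\beta$).** There is $L<\infty$ such that, for all bounded sequences $X,X'$,
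$$
|f(X)-f(X')|\le L\sum_{j\ge0}\beta^j|X^{(j)}-X'^{(j)}|. \tag{2}
$$
Moreover, $|u_0|\le L$ and $|x_t|\le L$ for $t\le0$.

Fix $\beta\in(0,1)$, and let $\mathcal C_\beta$ be the class of consumers satisfying both assumptions. The steerability of consumption is
$$
\mathcal S(u,u'):=\mathbb E[x_{t+1}\mid \mathrm{do}(u_t:=u')]-\mathbb E[x_{t+1}\mid \mathrm{do}(u_t:=u)]=g(u')-g(u).
$$
The auditor observes iid copies of the rollout
$$
R_K:=(x_1,u_1,\dots,x_K,u_K,x_{K+1}).
$$
The initial condition is unobserved. A consumer *starts at rest* if $X_0=0$ and $u_0=0$. In that case $u_t$ is a function of $X_t$, so there is no overlap. All our lower bounds use consumers who start at rest.

### 2.1 Running example

Let $x_t$ record a user's viewing hours by category in week $t$. Suppose recommendations are an exponential moving average, so that $r(u)=\alpha u$ with $0<\alpha<1$. Let $f$ be a Lipschitz function of the habit stock $\sum_j\beta^jx_{t-j}$.

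Consider two users who differed $k$ weeks ago and have watched the same content since. Their habits differ by order $\beta^k$, and their recommendations by order $\alpha^k$. Comparing them reveals an increment of $g$ over a distance $\alpha^k$, with bias $\beta^k$. Crossing a unit distance takes $\alpha^{-k}$ such comparisons, for a total bias of $(\beta/\alpha)^k$. Our results show that this calculation is sharp, and they find what replaces $\alpha$ for a general platform.

**Scope of the model.** One cannot go further and let $f$ depend freely on past actions. Since $u_t=h(x_t)+r(u_{t-1})$, any linear part of $g$ could then be moved into $f$, whatever the platform.

## 3 Identifiability from the platform's memory

We call $\mathcal S$ *identifiable* if any two consumers in $\mathcal C_\beta$ that induce the same law of $R_K$ for every $K$ have the same $\mathcal S$.

### 3.1 Key assumptions

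The following assumption is in force throughout.

**Assumption 3 (Platform response).** The maps $h$ and $r$ are Lipschitz, with best constants $L_h$ and $L_r$. The map $h$ is a continuously differentiable surjection whose Jacobian has rank $p$ everywhere.

We require no rank condition or further smoothness of $r$, so it may be a ReLU network. By moving a constant from $r$ to $h$ and shifting the origin of consumption, we take $h(0)=0$ and $r(0)=0$.

**Definition 1 (Memory radius).** The memory radius $\rho$ is the least $\lambda\ge0$ for which some nonzero seminorm $N$ on $\mathbb R^p$ satisfies
$$
N(r(u)-r(u'))\le\lambda N(u-u')\quad\text{for all }u,u'. \tag{3}
$$

The least value is attained, because the seminorms with $\max_{|v|=1}N(v)=1$ form a compact set by Arzelà–Ascoli. Informally, $\rho$ is the decay rate of the feature of the action that the platform forgets fastest.

Let $\mathcal J$ be the essential range of the Jacobian $r'$, which exists almost everywhere. This is a compact set of matrices.

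**Proposition 1.**

a) *If $p=1$, then $\rho=L_r$.*

b) *If $r(u)=Du$, then $\rho$ is the smallest modulus of an eigenvalue of $D$.*

c) *If the matrices in $\mathcal J$ have no nontrivial common invariant subspace, then $\rho$ is their joint spectral radius.*

The proof is in Appendix A.2.

### 3.2 General identifiability result

Our first result is proved in Appendix A.3.

**Theorem 1.** *Consider the system (1) with consumers in $\mathcal C_\beta$.*

1. *If $\rho>\beta$, then $\mathcal S$ is identifiable.*
2. *If $\rho\le\beta$, there is a unit vector $\theta$ with the following property. For every consumer that starts at rest and every $b\in\mathbb R^d$, there is a consumer with the same shocks and the same trajectories whose value of $\mathcal S(0,\theta)$ differs by $b$.*

In the running example, Theorem 1 of Cheng et al. applies for every $\alpha>0$. With habits, the exact requirement is $\alpha>\beta$. For nonlinear platforms, the size of $r$ is not what matters. For example, $r(u)=\varepsilon\sin(u/\varepsilon)$ has $\rho=1$ for every $\varepsilon>0$.

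In the linear Markov model, Cheng et al. certify identifiability by a rank computation. Here no algorithm can settle the question, even with the platform's rule in hand. The proof is in Appendix A.4.

**Corollary 1.** *Let $\beta=1/2$, $d=p$ and $h(x)=x$. Given $p$ and a Lipschitz semialgebraic map $r$ defined over $\mathbb Q$, it is undecidable whether $\mathcal S$ is identifiable.*

## 4 The value of longer rollouts

Quantitative statements need uniform bounds. Fix $L\ge6(2\pi)^{d/2}$.

**Definition 2 (Regular consumers).** The class $\mathcal C_\beta(L)$ consists of the consumers in $\mathcal C_\beta$ for which:

- Assumption 2 holds with constant $L$;
- $|f|\le L$, $|g|\le L$, and $g$ is $L$-Lipschitz;
- given the past, each shock has second moment at most $L$ and density at least $L^{-1}e^{-L|\xi|^2}$.

We measure error by $\|\mathcal S\|:=\sup_{|u|,|u'|\le1}|\mathcal S(u,u')|$. Let $W_K$ be the supremum of $\|\mathcal S-\tilde{\mathcal S}\|$ over pairs of consumers in $\mathcal C_\beta(L)$ with the same law of $R_K$. This is the ambiguity that remains after infinitely many rollouts of length $K$.

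Constants and $o(\cdot)$ terms below may depend on the platform, $\beta$ and $L$. The next result is proved in Appendix A.5.

**Theorem 2.** *If $\beta<\rho\le1$, then for some $c>0$,*
$$
c\,(\beta/\rho)^K\le W_K\le(\beta/\rho)^{K-o(K)}.
$$
*The lower bound holds even if the shocks are known to be iid standard Gaussian.*

Thus exact identification from finite rollouts is lost for every $\beta>0$. Asymptotically, each additional observed step shrinks the ambiguity by the factor $\beta/\rho$.

## 5 Estimation from finite samples

Given $n$ rollouts, set
$$
k:=\min\{K-1,\lfloor K_n-K_n^{3/4}\rfloor\},\qquad M:=\lceil e^{k^{3/2}}\rceil .
$$
Call two rollouts *matched* if
$$
\sum_{t=1}^{k+1}\beta^{k+1-t}|x_t-x_t'|\le k^2\beta^k .
$$
The *chained matching estimator* has three steps.

1. Partition $\mathbb R^p$ into cubes of side $\beta^k$, called bins. Join distinct bins $I,I'$ by an edge if there are $M$ disjoint matched pairs with $u_{k+1}\in I$ and $u'_{k+1}\in I'$.
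2. Label the edge from $I$ to $I'$ with the average of $x'_{k+2}-x_{k+2}$ over $M$ such pairs.
3. Let $\hat{\mathcal S}(u,u')$ be the sum of the labels along a shortest path from the bin of $u$ to the bin of $u'$, projected onto the ball of radius $2L$. Return $0$ if there is no path.

Pairs and paths are chosen using only data up to time $k+1$, with one path for each pair of bins. The estimator does not use $h$, $r$ or $\rho$. The following result is proved in Appendix A.6.

**Theorem 3.** *Let $\beta<\rho\le1$, and let $n,K\to\infty$ with $\log K=o(\log n)$. Then*
$$
\inf_{\hat{\mathcal S}}\ \sup_{\mathcal C_\beta(L)}\mathbb E\|\hat{\mathcal S}-\mathcal S\|=\left(\frac\beta\rho\right)^{(1+o(1))\min\{K,K_n\}}.
$$
*The infimum is over all estimators, including those that know the platform. The chained matching estimator attains this rate.*

In this regime, error $\varepsilon$ requires
$$
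K\ge(1-o(1))\frac{\log(1/\varepsilon)}{\log(\rho/\beta)},\qquad \log n\ge(1-o(1))\frac{d\log(1/\beta)}{4\log^2(\rho/\beta)}\log^2\frac1\varepsilon ,
$$
and both constants are attained. So no polynomial rate is possible, however quickly habits fade. Observing more than $K_n$ steps does not improve the exponent.

**Limitations.** The lower bound in $n$ uses centered shocks whose densities are close to Gaussian but depend on the past. We do not determine the optimal dependence on $n$ when the shocks are known to be independent. For $\rho>1$, the upper bounds in Theorems 2 and 3 hold with $\rho$ replaced by $1$, and we make no claim of sharpness.

## References

- V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, 41, 2000.
- S. Boyd and L. O. Chua. Fading memory and the problem of approximating nonlinear operators with Volterra series. *IEEE Transactions on Circuits and Systems*, 32, 1985.
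- T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 20, 1998.
- G. Cheng, M. Hardt and C. Mendler-Dünner. Causal inference out of control: Estimating the steerability of consumption. arXiv:2302.04989, 2023.
- G. Cheng, M. Hardt and C. Mendler-Dünner. Causal inference out of control: Estimating performativity without treatment randomization. *ICML*, 2024.
- A. Condon and R. J. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.
- X. D'Haultfœuille and P. Février. Identification of nonseparable triangular models with discrete instruments. *Econometrica*, 83, 2015.
- I. Gustavsson, L. Ljung and T. Söderström. Identification of processes in closed loop: Identifiability and accuracy aspects. *Automatica*, 13, 1977.
- A. Mas. Lower bound in regression for functional data by representation of small ball probabilities. *Electronic Journal of Statistics*, 6, 2012.
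- C. Mendler-Dünner, F. Ding and Y. Wang. Anticipating performativity by predicting from predictions. *NeurIPS*, 2022.
- C. J. Paciorek. The importance of scale for spatial-confounding bias and precision of spatial regression estimators. *Statistical Science*, 25, 2010.
- A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.
- R. A. Pollak. Habit formation and dynamic demand functions. *Journal of Political Economy*, 78, 1970.
- J. Robins, E. Tchetgen Tchetgen, L. Li and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.
- G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 22, 1960.
- Z. Zeng, S. Balakrishnan, Y. Han and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.

## A Proofs

We write $\mathrm{vol}$ for Lebesgue measure, $B_R$ for the closed centered ball of radius $R$ in $\mathbb R^p$, and $\mathbf e$ for the first basis vector of $\mathbb R^d$. Positive constants $c,C$ may change from line to line. They never depend on $k$, $K$ or $n$, and they depend on the consumer only through $L$.

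### A.1 Auxiliary results

**Lemma 1.** *A seminorm satisfies (3) if and only if $N(Jv)\le\lambda N(v)$ for all $J\in\mathcal J$ and all $v$.*

*Proof.* Differentiating (3) gives the bound wherever $r'$ exists, and hence on $\mathcal J$. Conversely, $r'\in\mathcal J$ almost everywhere, so the Jacobians of any mollification of $r$ obey the bound. Integrate along the segment from $u'$ to $u$ and pass to the limit. ∎

**Lemma 2.** *For every ball $B\subset\mathbb R^p$ there are a cube $Q\subset\mathbb R^d$ and $c>0$ such that $\mathrm{vol}(Q\cap h^{-1}(A))\ge c\,\mathrm{vol}(A)$ for all Borel $A\subset B$.*

*Proof.* Every point has a preimage. Near that preimage, $h$ is a coordinate projection after a $C^1$ change of variables. This gives the bound in a neighborhood of each point, and finitely many neighborhoods cover the closure of $B$. ∎

The lower bounds share one construction. Take $N$ satisfying (3) with $\lambda=\rho$. Scale it so that $N(v)\le|v|$ for all $v$, with equality at a unit vector $\theta$. By Hahn–Banach, some linear functional dominated by $N$ equals $1$ at $\theta$. Its Euclidean norm is at most $1$, so it is $v\mapsto\theta^\top v$. Hence $|\theta^\top v|\le N(v)$.

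Let $U_k(X)$ be the action the platform reaches from $0$ when fed $X^{(k-1)},\dots,X^{(0)}$ in this order. Induction using (3) gives
$$
|\theta^\top(U_k(X)-U_k(X'))|\le L_h\sum_{j<k}\rho^j|X^{(j)}-X'^{(j)}|. \tag{4}
$$
For a trajectory that starts at rest, with $u_t:=0$ for $t<0$, it also gives
$$
|\theta^\top(u_t-U_k(X_t))|\le\rho^kN(u_{t-k}),\qquad N(u_t)\le L_h\sum_{j\ge0}\rho^j|x_{t-j}|. \tag{5}
$$

### A.2 Proof of Proposition 1

For (a), every seminorm on $\mathbb R$ is a multiple of the absolute value.

For the other parts, Lemma 1 shows that the kernel of a seminorm satisfying (3) is invariant under $\mathcal J$. In (b), $D$ therefore induces an operator of norm at most $\lambda$ on the nonzero space $\mathbb R^p/\ker N$. So $D$ has an eigenvalue of modulus at most $\lambda$. Conversely, take $N(v)=|w^\top v|$, where $w$ is a complex left eigenvector.

In (c), the kernel must be zero, so only norms compete in Definition 1. The Rota–Strang theorem says that the joint spectral radius of a bounded set of matrices is the infimum, over all norms, of the supremum of their operator norms. ∎

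### A.3 Proof of Theorem 1

#### A.3.1 Supporting lemmas

For $y=(y_1,\dots,y_k)\in(\mathbb R^p)^k$, define $\Phi_y(a):=a_k$, where $a_0=a$ and $a_j=y_j+r(a_{j-1})$. For a consumption sequence $x$, we apply $h$ entrywise, so $\Phi_{h(x)}(a)$ is the action reached from $a$. Pseudometrics are Borel and may take the value $\infty$.

Our aim is Lemma 5. It says that nearby actions are connected by short chains of pairs of users who share their last $k$ consumptions. It is stated in terms of volume so that it also applies to finite samples.

**Lemma 3.** *Let $0<\lambda<\rho$. For every large $\ell$ there are products $\Pi_1,\dots,\Pi_p$, each of $\ell$ matrices from $\mathcal J$, and vectors $z_1,\dots,z_p\in B_1$, such that the linear map $\Lambda\alpha:=\sum_i\alpha_i\Pi_iz_i$ satisfies $\Lambda([-\frac14,\frac14]^p)\supset B_{\lambda^\ell}$.*

*Proof.* Fix $\mu\in(\lambda,\rho)$. For every unit vector $w$ there is a product $\Pi$, of some length $j\ge1$, with $|w^\top\Pi|>\mu^j$. Otherwise
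$$
N(v):=\sup_{j\ge0}\ \sup_{\Pi\text{ of length }j}\mu^{-j}|w^\top\Pi v|
$$
would be a finite nonzero seminorm with $N(Jv)\le\mu N(v)$ on $\mathcal J$. By Lemma 1 this contradicts $\mu<\rho$. By compactness of the sphere, we can take $j\le j_0$ for a fixed $j_0$.

Apply this repeatedly, multiplying on the right, until the length reaches $\ell$. Then delete the fewer than $j_0$ excess factors. This yields a product of length $\ell$ with $|w^\top\Pi|\ge c\mu^\ell$, which exceeds $4\lambda^\ell$ for large $\ell$.

Hence the convex hull of the compact set $\{\Pi z:\Pi\text{ of length }\ell,\ z\in B_1\}$ contains $B_{4\lambda^\ell}$. Choose $p$ elements $\Pi_iz_i$ of this set with maximal absolute determinant. By Cramer's rule, every element of the set has coordinates in $[-1,1]$ in this basis. The same then holds for its convex hull. ∎

**Lemma 4.** *Let $\lambda,\ell$ be as in Lemma 3. For every large $R$ there are $R'$, $C$ and $\sigma_0\in(0,1]$ such that, for every pseudometric $\delta$ on $\mathbb R^p$, every $s\ge0$ and every $\sigma\in(0,\sigma_0]$,*
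$$
\begin{aligned}
&\mathrm{vol}\{(u,v)\in B_R\times B_1:\ \delta(u,u+\lambda^\ell\sigma v)>ps\}\\
&\qquad\le C\,\mathrm{vol}\{(a,w,y)\in B_R\times B_1\times B_{R'}^\ell:\ \delta(\Phi_y(a),\Phi_y(a+\sigma w))>s\}.
\end{aligned}
$$

*Proof.* For $\mathbf a=(a_0,\dots,a_{\ell-1})$, let $F_{\mathbf a}$ be the composition of the maps $w\mapsto r(a_j+w)-r(a_j)$, starting with $j=0$. Given any further point $a_\ell$, put $y_j=a_j-r(a_{j-1})$. Then
$$
\Phi_y(a_0)=a_\ell,\qquad \Phi_y(a_0+w)=a_\ell+F_{\mathbf a}(w). \tag{6}
$$
The triangular map $(a_0,\dots,a_\ell)\mapsto(a_0,y)$ preserves volume.

*Linearization.* Fix a small $\varepsilon\le1/2$. We claim there are $\sigma_0$ and bounded Borel sets $E_1,\dots,E_p$ of positive volume such that
$$
|F_{\mathbf a}(w)-\Pi_iw|\le\varepsilon|w|\quad\text{for }\mathbf a\in E_i,\ |w|\le\sigma_0 .
$$
For $J\in\mathcal J$ and $\varepsilon'>0$, consider the closed sets
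$$
\{a:\ |r(a+w)-r(a)-Jw|\le\varepsilon'|w|\text{ for all }|w|\le1/m\},\qquad m\ge1.
$$
Their union contains $\{a:\|r'(a)-J\|<\varepsilon'\}$, so one of them has a bounded part of positive volume. Let $E_i$ be the product of these parts over the factors of $\Pi_i$. For small $|w|$, telescoping bounds the error by $\ell\varepsilon'L_r^{\ell-1}|w|$, which proves the claim.

*A random chain.* Draw $u\in B_R$, $\mathbf a_i\in E_i$, $\omega_i\in B_\varepsilon$ and $\alpha\in[-\frac12,\frac12]^p$, independently and uniformly. Set
$$
w_i:=\alpha_iz_i+\omega_i\in B_1,\qquad u^0:=u,\qquad u^i:=u^{i-1}+F_{\mathbf a_i}(\sigma w_i).
$$
Condition on everything except $\alpha$, and let $\Psi(\alpha):=(u^p-u)/\sigma$. Then $|\Psi(\alpha)-\Lambda\alpha|\le p\varepsilon(1+L_r^\ell)$. Choose $\varepsilon$ so small that this implies $|\Lambda^{-1}\Psi(\alpha)-\alpha|_\infty\le\frac14$.

For $v\in B_{\lambda^\ell}$, the map $\alpha\mapsto\Lambda^{-1}v+\alpha-\Lambda^{-1}\Psi(\alpha)$ sends the cube into itself. By Brouwer's theorem, $v$ is in the image of $\Psi$. Since $\Psi$ is $\sqrt pL_r^\ell$-Lipschitz, the conditional probability that $\Psi(\alpha)\in A$ is at least $c\,\mathrm{vol}(A)$ for every Borel $A\subset B_{\lambda^\ell}$. The left side of the lemma is therefore at most
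$$
C\,\mathbb P(\delta(u^0,u^p)>ps)\le C\sum_{i=1}^p\mathbb P(\delta(u^{i-1},u^i)>s).
$$

*One link.* The pair $(\mathbf a_i,w_i)$ has a bounded density. Given all the draws except $u$, the point $u^{i-1}$ is a translate of $u$. So $(\mathbf a_i,u^{i-1},w_i)$ has bounded density and bounded support, uniformly in $\sigma$.

Apply (6) with $\mathbf a=\mathbf a_i$ and $a_\ell=u^{i-1}$. For large $R$ and suitable $R'$, the triple $(a_0,w_i,y)$ lies in $B_R\times B_1\times B_{R'}^\ell$ and has bounded density. Each probability in the sum is thus at most a constant times the volume on the right side of the lemma. ∎

**Lemma 5 (Chaining).** *Let $0<\lambda<\min\{\rho,1\}$, $\kappa>1$ and $R>0$. There are a ball $B$, a cube $Q$, and constants $C$ and $\sigma_0\in(0,1]$ such that, for all large $k$, all pseudometrics $\delta$ and all $s\ge0$,*
$$
\begin{aligned}
&\mathrm{vol}\{(u,u'):\ |u|\le R,\ |u'-u|\le\sigma_0\lambda^k,\ \delta(u,u')>\kappa^ks\}\\
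&\qquad\le C^k\,\mathrm{vol}\{(a,a',x)\in B^2\times Q^k:\ \delta(\Phi_{h(x)}(a),\Phi_{h(x)}(a'))>s\}.
\end{aligned}
\tag{7}
$$

*Proof.* Choose $\ell$ large, with $p\le\kappa^\ell$. Enlarge $R$ and choose common constants so that Lemma 4 holds for both $\ell$ and $\ell+1$. Every large $k$ is a sum of $m\le k/\ell$ blocks of these two lengths, and $p^m\le\kappa^k$.

Write $u'=u+\sigma_0\lambda^kv$. Passing from $u'$ to $v$ can only increase the volume. Apply Lemma 4 to $\delta$ with the first block length. For each resulting $y$, apply it again to the pseudometric $\delta(\Phi_y(\cdot),\Phi_y(\cdot))$, and integrate over $y$. After $m$ applications, the left side of (7) is at most
$$
C^k\,\mathrm{vol}\{(a,w,y)\in B_R\times B_1\times B_{R'}^k:\ \delta(\Phi_y(a),\Phi_y(a+\sigma_0w))>s\}.
$$
Substitute $a'=a+\sigma_0w$, take $B=B_{R+1}$, and apply Lemma 2 to each $y_j$. ∎

Whenever we use Lemma 5, we enlarge $Q$ so that Lemma 2 also holds for the ball $B+B_{LL_r}$. This ball contains $B-r(u_0)$ for every admissible $u_0$.

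#### A.3.2 Part 1: Identifiability

Take $\lambda,\kappa,R$ as in Lemma 5. Suppose two consumers, with a common constant $L$, induce the same law of $R_{k+1}$. Write
$$
x=(x_2,\dots,x_{k+1}),\qquad f_k(x):=f(x_{k+1},\dots,x_2,0,0,\dots).
$$
On the event $\{x_1\in Q,\ (u_1,x)\in B\times Q^k\}$, Assumptions 1 and 2 give
$$
\big|\mathbb E[x_{k+2}\mid x_1,u_1,x]-f_k(x)-g(\Phi_{h(x)}(u_1))\big|\le C\beta^k .
$$
The conditional expectation is the same for both consumers. With $\psi:=g-\tilde g$, it follows that almost surely on this event
$$
|\psi(\Phi_{h(x)}(u_1))+f_k(x)-\tilde f_k(x)|\le2C\beta^k .
$$
Given the initial condition, $(x_1,x)$ has a positive density, and $u_1=h(x_1)+r(u_0)$. By Lemma 2, the inequality therefore holds at Lebesgue-almost every point $(u_1,x)$ of $B\times Q^k$.

Apply (7) with $\delta(u,u')=|\psi(u)-\psi(u')|$ and $s=4C\beta^k$. The right side vanishes. By continuity, $\delta(u,u')\le\kappa^ks$ whenever $|u|\le R$ and $|u'-u|\le\sigma_0\lambda^k$. Subdividing a segment gives
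$$
\sup_{u,u'\in B_R}|\mathcal S(u,u')-\tilde{\mathcal S}(u,u')|\le C(\kappa\beta/\lambda)^k. \tag{8}
$$
If $\rho>\beta$, we can choose $\lambda$ and $\kappa$ with $\kappa\beta<\lambda$. Let $k\to\infty$. Since $R$ is arbitrary, $\mathcal S=\tilde{\mathcal S}$.

#### A.3.3 Part 2: Unidentifiability

Let $\rho\le\beta$. The action $U_k(X)$ equals $U_{k+1}$ evaluated at $X$ with lag $k$ set to zero. So, by (4), $\theta^\top U_k(X)$ converges for every bounded $X$. Its limit $U(X)$ satisfies (2) with constant $L_h$.

By (5), $U(X_t)=\theta^\top u_t$ along every trajectory that starts at rest. The consumer with
$$
\tilde f(X):=f(X)-b\,U(X),\qquad \tilde g(u):=g(u)+b\,\theta^\top u
$$
therefore lies in $\mathcal C_\beta$ and has the same trajectories. It satisfies $\tilde{\mathcal S}(0,\theta)=\mathcal S(0,\theta)+b$. ∎

### A.4 Proof of Corollary 1

We reduce from the emptiness problem for probabilistic automata, which is undecidable (Paz, 1971; Condon and Lipton, 1989). An instance consists of rational row-stochastic $p\times p$ matrices $A_1,\dots,A_m$, a rational probability vector $\pi$, a vector $\omega\in\{0,1\}^p$ and a rational $\tau\in(0,1)$. The question is whether $\pi^\top P\omega>\tau$ for some possibly empty product $P$ of these matrices.

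Following Blondel and Tsitsiklis, set $A_0:=\omega\pi^\top/\tau$. Extend the list $A_0,\dots,A_m$ by the $p^2$ matrices that have one entry equal to $\tau$ and all others zero. With $c_i:=3(i+1)\mathbf e$, define
$$
r(u):=\frac12\sum_i\big(1-|u-c_i|_\infty^\tau\big)_+\,A_i(u-c_i).
$$
The summands have disjoint supports. The map is Lipschitz and semialgebraic, with $r(0)=0$ and $r'(c_i)=A_i/2$. By Theorem 1, it suffices to show that $\rho>1/2$ exactly when the answer is yes.

**The answer is yes.** Suppose a nonzero seminorm satisfies (3) with $\lambda=1/2$. Differentiating at $c_i$ shows that every $A_i$ is nonexpansive for $N$. The kernel of $N$ is then invariant under all single-entry matrices, so $N$ is a norm. But $A_0P\omega=(\pi^\top P\omega/\tau)\,\omega$, where the factor exceeds $1$ and $\omega\ne0$. This is a contradiction, so $\rho>1/2$.

**The answer is no.** A product of $A_0,\dots,A_m$ is either stochastic or of the form $t\,(P\omega)(\pi^\top P')/\tau$, with $t\in[0,1]$ and $P,P'$ stochastic. Let $N(v):=\sup_\Pi|\Pi v|_\infty$, where $\Pi$ ranges over these products and the identity. Then
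$$
|v|_\infty\le N(v)\le|v|_\infty/\tau .
$$
Hence every matrix in the extended list is nonexpansive for $N$.

At almost every $u=c_i+z$ with $|z|_\infty<1$, there is a coordinate $j$ such that
$$
2r'(u)v=(1-|z|_\infty^\tau)A_iv\pm\tau|z|_\infty^{\tau-1}v_j\,A_iz .
$$
The $N$-norm of this vector is at most $(1-|z|_\infty^\tau)N(v)+|z|_\infty^\tau N(v)=N(v)$. Off the supports, $r'=0$. Lemma 1 gives $\rho\le1/2$. ∎

### A.5 Proof of Theorem 2

The upper bound follows from (8) with $k=K-1$, since $\lambda<\rho$ and $\kappa>1$ are arbitrary.

For the lower bound, given $k$ and $\eta>0$, define
$$
\psi(u):=\eta\sin(\theta^\top u),\qquad \chi(X):=\psi(U_k(X)),\qquad \Delta_t:=\psi(u_t)-\chi(X_t). \tag{9}
$$
By (4), $\chi$ satisfies (2) with constant $\eta L_h(\rho/\beta)^k$. By (5), $\Delta_t=0$ for $t\le k$ when the consumer starts at rest.

Take $k=K$ and $\eta=(\beta/\rho)^K/(1+L_h)$. Consider the consumers $(f,g)=(\chi\mathbf e,0)$ and $(f,g)=(0,\psi\mathbf e)$, both starting at rest with iid standard Gaussian shocks. They lie in $\mathcal C_\beta(L)$ and generate the same $R_K$. Their values of $\mathcal S(0,\theta)$ are at distance $\eta\sin1$. ∎

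### A.6 Proof of Theorem 3

#### A.6.1 Part 1: Upper bound

Fix $\lambda\in(\beta,\rho)$ and $\kappa>1$, and apply Lemma 5 with $R=2$. Write $x=(x_2,\dots,x_{k+1})$. By Definition 2, the conditional density of each $x_t$ is bounded below on $Q$. Together with Lemma 2, this gives
$$
\mathbb P(x_1\in Q,\ (u_1,x)\in A)\ge c^k\,\mathrm{vol}(A)\quad\text{for Borel }A\subset B\times Q^k. \tag{10}
$$
Define the *weight* of a pair of bins $(I,I')$ as
$$
\mathrm{vol}\{(a,a',x)\in B^2\times Q^k:\ \Phi_{h(x)}(a)\in I,\ \Phi_{h(x)}(a')\in I'\}.
$$
Call the pair *heavy* if its weight is at least $1/M$. Since $|\Phi_{h(x)}(a)|\le C^k$ on this domain, at most $C^k$ pairs have positive weight. We will repeatedly use that $M$ grows faster than any $C^k$.

**Heavy pairs form short paths.** Let $\delta(u,u')$ be the distance between the bins of $u$ and $u'$ in the graph of heavy pairs. With $s=1$, the right side of (7) is at most $C^k/M$. For large $k$, this is less than $\beta^{2pk}$, the volume of a product of two bins.

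Suppose $|u|\le1$ and $|u'-u|\le\sigma_0\lambda^k/2$. Because $\beta<\lambda$, the product of their bins satisfies the two norm constraints on the left side of (7) for large $k$. The function $\delta$ is constant on that product, so $\delta(u,u')\le\kappa^k$. Subdividing a segment gives
$$
\delta(u,u')\le C(\kappa/\lambda)^k\quad\text{for all }u,u'\in B_1. \tag{11}
$$

**Heavy pairs appear in the sample.** Cut $Q^k$ into $\nu\le C^k\beta^{-dk^2/2}$ congruent boxes whose sides in the coordinates of $x_t$ are at most $\beta^{t-1}$. For large $k$, two rollouts are matched if $x_1,x_1'\in Q$ and $x,x'$ lie in the same box.

Fix a heavy pair of distinct bins $I,I'$. Each box contributes at most $C^k/\nu$ to its weight. Hence, for large $k$, at least $\nu/M^2$ boxes contribute at least $1/(2M\nu)$ each. Call these boxes good.

Say that a rollout *hits* a box *in $I$* if $x_1\in Q$, $x$ lies in the box, and $u_{k+1}\in I$. By (10), a given good box is hit in $I$ with probability at least $1/(M^2\nu)$. The same holds for $I'$.

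Split the sample into $M$ disjoint pairs of groups, each group of size $m=\lfloor n/(2M)\rfloor$, and consider one pair. While fewer than $\nu/(2M^2)$ good boxes have been hit in $I$, each rollout of the first group hits a new one with probability at least $1/(2M^4)$. By a Chernoff bound, the first group hits at least
$$
\min\{\nu/(2M^2),\ m/(4M^4)\}
$$
good boxes, except with probability $\exp(-m/(16M^4))$. Given this, the second group hits none of those boxes in $I'$ with probability at most
$$
\exp\left(-\min\left\{\frac{m}{2M^4},\ \frac{m^2}{4M^6\nu}\right\}\right).
$$

By definition, $n^2=\beta^{-dK_n^2/2}$ and $K_n^2-k^2\ge K_n^{7/4}$. Thus $\log(n^2/\nu)\ge cK_n^{7/4}$, while $\log M\le K_n^{3/2}+1$. Both failure probabilities are therefore at most $e^{-k^2}$ for large $n$.

Take a union bound over the $M$ pairs of groups and the at most $C^k$ heavy pairs. Except with probability at most $\beta^k$, every heavy pair of distinct bins is an edge of the estimator's graph.

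**Summing the errors.** For a matched pair, Assumption 2 gives
$$
|f(X_{k+1})-f(X'_{k+1})|\le Ck^2\beta^k .
$$
So the label of an edge equals the difference of $g$ between the two bin centers, plus an error of at most $Ck^2\beta^k$, plus an average of shock differences. Given the past of all rollouts up to time $k+1$, this average has expected norm at most $\sqrt{2L/M}$.

When all heavy pairs are edges, (11) bounds the length of each chosen path between bins that meet $B_1$. These paths have at most $C^k$ edges in total. Their shock terms thus contribute at most $C^k/\sqrt M\le\beta^k$ to the expected supremum. The differences of $g$ telescope along each path, and the projection does not increase the error.

On the remaining event, the error is at most $4L$. Therefore
$$
\mathbb E\|\hat{\mathcal S}-\mathcal S\|\le Ck^2(\kappa\beta/\lambda)^k .
$$
The estimator does not depend on $\lambda$ or $\kappa$, and $k=(1-o(1))\min\{K,K_n\}$. This proves the upper bound.

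#### A.6.2 Part 2: Lower bound

The two consumers of Appendix A.5 give the lower bound $c(\beta/\rho)^K$ for every $n$. Fix $\varepsilon>0$, and now let $k:=\lceil(1+\varepsilon)K_n\rceil$. It remains to prove the bound $ck^{-8}(\beta/\rho)^k$ when $K\ge k$.

Use (9) with $\eta:=k^{-8}(\beta/\rho)^k$, and set $\gamma:=\beta^k/k^2$. All consumers start at rest, so $\Delta_t$ is a function of $x_1,\dots,x_t$. We have
$$
|\Delta_t|\le C\eta\rho^kk^2\quad\text{whenever }\max_{s\le t}|x_s|\le k^2. \tag{12}
$$
This follows from (5) if $\rho<1$, and from $|\Delta_t|\le2\eta$ if $\rho=1$.

The habit $\chi$ imitates $\psi$ up to the remainder $\Delta_t$. We will reproduce this remainder on average, by correlating a random habit with the fine structure of the shock densities.

**A random habit.** Let $Y(X):=(\beta^{j-k}X^{(j)})_{j<k}\in\mathbb R^{dk}$ and $q:=dk+1$. We use a standard system of shifted grids (see Chan, 1998). Take the $q$ grids of open unit cubes shifted by $\frac iq(1,\dots,1)$, for $0\le i<q$.

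For a cube $\Gamma$ in any of these grids, let $b_\Gamma(X)$ be the $\ell_\infty$ distance from $Y(X)$ to the complement of $\Gamma$. With independent uniform signs $\zeta_\Gamma$, define
$$
Z(X):=\sum_\Gamma\zeta_\Gamma b_\Gamma(X),\qquad V(X):=\sum_\Gamma b_\Gamma(X)^2=\mathbb E_\zeta Z(X)^2 .
$$
Each of the $q-1$ coordinates of $Y(X)$ is closer than $1/(2q)$ to the walls of at most one grid. Some cube therefore has $b_\Gamma\ge1/(2q)$, so $V\ge1/(4q^2)$.

Each grid contributes to $Z$ a function that is bounded by $1/2$ and is $1$-Lipschitz in $Y$ for $\ell_\infty$. Hence $|Z|\le q/2$, and $\gamma Z$ satisfies (2) with constant $q/k^2$.

**Transition densities.** Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and put
$$
\varphi_m(x):=\varphi(x)\big(1+m\sqrt{\pi/2}\,\mathrm{sign}(\mathbf e^\top x)\big).
$$
For small $|m|$, this is a density with mean $m\mathbf e$. It is affine in $m$.

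Holding $x_1,\dots,x_{t-1}$ fixed, define the following functions of $x_t$:
$$
H_t:=\mathbf 1\Big\{\max_{s\le t}|x_s|\le k^2\Big\}\frac{\Delta_t\,Z(X_t)}{\gamma\,V(X_t)},\qquad G_t[m]:=\varphi_m+\mathcal D(\varphi_mH_t),
$$
where
$$
\mathcal DF(x):=F(x)-\tfrac12F(x+2\beta^k\mathbf e)-\tfrac12F(x-2\beta^k\mathbf e).
$$
The function $\mathcal D(\varphi_mH_t)$ has zero integral and zero first moment. By (12) and the bounds on $Z$ and $V$,
$$
|H_t|\le C\eta\rho^kk^2q^3/\gamma\le C/k .
$$
For large $k$, the support of $\mathcal D(\varphi_mH_t)$ lies in $\{|x|\le k^2+1\}$, where $\varphi(x\pm2\beta^k\mathbf e)\le2\varphi(x)$. So, for large $k$ and small $|m|$, $G_t[m]$ is a density with mean $m\mathbf e$ that lies between $\varphi/2$ and $2\varphi$. It too is affine in $m$.

**Two families of consumers.** Put $m_t:=\chi(X_t)+\gamma Z(X_t)$. For each choice of signs, define two consumers:

| | $f$ | $g$ | density of $x_{t+1}$ given the past |
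|---|---|---|---|
| Unsteerable | $(\chi+\gamma Z)\mathbf e$ | $0$ | $G_{t+1}[m_t]$ |
| Steerable | $\gamma Z\mathbf e$ | $\psi\mathbf e$ | $\varphi_{m_t+\Delta_t}$ |

In both cases the conditional mean is $f(X_t)+g(u_t)$, so the shocks are centered. The sup norms of $f$ and $g$, the Lipschitz constant of $g$, and the constant in (2) all tend to zero. For large $k$, the shocks have second moment at most $2d$ and density at least $\frac12(2\pi)^{-d/2}e^{-|\xi|^2-1}$. Thus all these consumers belong to $\mathcal C_\beta(L)$.

Let $P_0$ and $P_1$ be the laws of the $n$ rollouts in the two families, averaged over the signs. The same signs are used for all rollouts.

**The mixtures agree unless histories collide.** For each rollout and each $0\le t\le K+1$, let $\mathcal A_t$ be the set of cubes that contain $Y(X_t)$ or one of its two translates by $\pm2$ in the first coordinate. Both $m_t$ and, for fixed $m$, the value $G_t[m](x_t)$ involve only the signs in $\mathcal A_t$.

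Call a data set *clean* if both of the following hold:

- every $|x_t|$ is at most $k^2$;
- every $\mathcal A_t$ with $t>k$ is disjoint from all the other sets $\mathcal A_s$, in the same rollout and in other rollouts.

Fix a clean data set, a rollout and a time $t>k$. Let $\mathbb E_t$ denote averaging over the signs in $\mathcal A_t$. No cube contains both $Y(X_t)$ and one of its translates, so $Z(X_t)$ is uncorrelated with the two shifted terms of $\mathcal D(\varphi_mH_t)$. For any $m$ that does not involve these signs, we get
$$
\mathbb E_t\,G_t[m](x_t)=\varphi_m(x_t),\qquad \mathbb E_t\big[G_t[m](x_t)\,\gamma Z(X_t)\big]=\varphi_m(x_t)\,\Delta_t .
$$
Recall that $G_{t+1}[\cdot]$ is affine and that $\chi(X_t)+\Delta_t=\psi(u_t)$. For $k<t\le K$, it follows that
$$
\mathbb E_t\big[G_t[m](x_t)\;G_{t+1}[m_t](x_{t+1})\big]=\varphi_m(x_t)\;G_{t+1}[\psi(u_t)](x_{t+1}). \tag{13}
$$

Actions are functions of consumption, so the likelihood of an unsteerable rollout is $\prod_{t=1}^{K+1}G_t[m_{t-1}](x_t)$. For $t\le k$ we have $\Delta_t=0$ and $H_t=0$. For $t>k$, the signs in $\mathcal A_t$ occur only in factors $t$ and $t+1$, and in no other rollout.

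Apply (13) for $t=k+1,\dots,K$ in turn, and then apply $\mathbb E_{K+1}$. The result is
$$
\prod_{t=1}^{k+1}\varphi_{m_{t-1}}(x_t)\prod_{t=k+2}^{K+1}\varphi_{\psi(u_{t-1})}(x_t).
$$
The same averages turn the steerable likelihood into the same expression, because $m_t+\Delta_t=\psi(u_t)+\gamma Z(X_t)$ and $\varphi_m$ is affine in $m$.

Do this for every rollout, and then average over the remaining signs. The densities of $P_0$ and $P_1$ coincide on clean data sets, so
$$
\mathrm{TV}(P_0,P_1)\le P_1(\text{not clean}).
$$

**Collisions are rare.** Condition on the signs. All transition densities are at most $2\varphi\le1$.

Suppose $\mathcal A_t$, with $t>k$, meets the set for time $s$ of a rollout $x'$. Then
$$
|x_{t-j}-x'_{s-j}|_\infty\le5\beta^{k-j}\quad\text{for all }j<k.
$$
If the two rollouts are different, condition on $x'$. If they are the same, we may assume $s<t$. In either case $x'_{s-j}$ is determined before $x_{t-j}$ is drawn. The event therefore has probability at most
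$$
\prod_{j<k}(10\beta^{k-j})^d\le10^{dk}\beta^{dk^2/2}\le n^{-2(1+\varepsilon)^2+o(1)} .
$$
There are at most $n^2(K+2)^2=n^{2+o(1)}$ such events.

Also, $\mathbb P(|x_t|>k^2)\le4de^{-k^4/(2d)}$, and $k^4$ is of order $\log^2n$. A union bound gives $\mathrm{TV}(P_0,P_1)\to0$.

**Concluding argument.** The value $\mathcal S(0,\theta)$ is $0$ throughout the first family and $\eta\sin(1)\,\mathbf e$ throughout the second. By Le Cam's inequality, every estimator has worst-case risk at least
$$
\tfrac12\,\eta\sin(1)\,\big(1-\mathrm{TV}(P_0,P_1)\big)\ge c\,k^{-8}(\beta/\rho)^k .
$$
Since $\varepsilon>0$ was arbitrary, the theorem follows. ∎
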